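\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage{amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem*{question*}{Question}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title[Multi-target detection with a tilted specimen]{Three-dimensional
multi-target detection with a tilted specimen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Multi-target detection, autocorrelation analysis, preferred
orientation, sample complexity, cryo-EM.}

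\begin{document}

\begin{abstract}
We study the estimation of a three-dimensional molecule from noisy micrographs
of a tilted specimen that contain many well-separated projections at unknown
locations. The orientations are uniform about the normal of the specimen and
otherwise follow an unknown distribution. We prove that the third-order
autocorrelation determines the molecule up to a proper rigid motion, among all
molecules whose support has a unique diameter. The molecule is a nonnegative,
compactly supported measure with no band limit. It must have a unique diameter
and satisfy two explicit asymmetry conditions, as almost every atomic model does.
The orientation distribution must satisfy a generic condition, which excludes the
uniform distribution but allows distributions arbitrarily close to it. One tilt
angle suffices if orientation densities are assumed to be entire functions, and
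two suffice if the true density is bounded. Within a compact family of
candidates, order $\sigma^6$ particles then give any fixed accuracy at noise
level $\sigma\ge1$, without particle picking. In the worst case this order is
necessary, even when the locations are known.
\end{abstract}

\maketitle

\section{Introduction} \label{intro}
Let $V$ be a probability measure on the unit ball of $\R^3$ that represents a
molecule, and suppose that many copies of $V$ lie in a thin horizontal layer.
Each copy is turned by an independent random rotation $R\in SO(3)$. No
horizontal direction is distinguished, so we assume that the law of $R$ is
invariant under left multiplication by rotations about the vertical vector $e_3$.
This law is then determined by the law $\mu$ of
$$
n = R^{-1}e_3\in\mathbb{S}^2,
$$
which we call the orientation distribution. The layer is viewed at a tilt
$\alpha\in(0,\pi/2)$, that is, along $\bb=(\sin\alpha,0,\cos\alpha)$. Let $P$ be
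the orthogonal projection onto $\bb^\perp$, which we identify with $\R^2$ using
the basis $(\cos\alpha,0,-\sin\alpha)$, $e_2$. The measurement is
\begin{equation} \label{Meq}
M(x)=\sum_{j=1}^p I_{R_j}(x-x_j)+\sigma\varepsilon(x),
\qquad I_R=h*(PRV).
\end{equation}
Here maps act on measures by push-forward, the point spread function $h\ne0$ is
continuous and supported in the unit disc, and $\varepsilon$ is Gaussian white
noise on the plane. The locations $x_j\in[3,m-3]^2$ are arbitrary, subject to
$|x_i-x_j|\ge12$ for $i\ne j$, and the density $\gamma=p/m^2$ is fixed. We take
$\alpha$, $h$, $\sigma$ and $p$ to be known. The locations, the rotations and
$\mu$ are not.

If $\alpha=0$ and $\mu$ is a point mass, then \eqref{Meq} is a continuous version
of multi-target detection (MTD) with rotations, studied by Bendory, Lan, Marshall,
Rukshin and Singer \cite{source}. They gave numerical evidence that the
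third-order autocorrelation of $M$ determines the planar target, and named the
recovery of a three-dimensional structure from micrographs as their ultimate
goal. This leads to the following question.

\begin{question*}
Does the third-order autocorrelation of \eqref{Meq} determine the
three-dimensional molecule $V$ when the orientation distribution is unknown? If
so, how many particles are needed when the noise is too strong to locate them?
\end{question*}

We show that the answer to the first part is yes, under the following
assumptions. The support of $V$ has a unique diameter, and $V$ satisfies two
asymmetry conditions (Definition \ref{defV}). The distribution $\mu$ avoids the
zero sets of countably many nonzero polynomials (Definition \ref{defmu} and
Proposition \ref{genmu}). This rules out the uniform distribution, but the
preference for some orientations may be arbitrarily weak or arbitrarily strong.

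Theorem \ref{main} states that $V$ is then determined up to a proper rigid
motion among all molecules with a unique diameter. In particular, its handedness
is determined. A single tilt suffices if the true and the competing orientation
densities are entire, and in that case $\mu$ is determined too. Two tilts suffice
if the true density is bounded, with no assumption on the competing distribution.
Theorem \ref{mix} extends the single-tilt result to finite mixtures of such
molecules with distinct diameters, with uniqueness among mixtures of the same
kind. For the second part, Theorem \ref{upper} shows that least squares over a
compact family of candidates reaches any fixed accuracy with
$p=\mathcal{O}(\sigma^6)$ as $\sigma\to\infty$. Theorem \ref{lower} shows that
this exponent is optimal in the worst case. We do not quantify how the constant
depends on the accuracy.

\section{Motivation and related work}
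\subsection{Motivation}
Reconstruction in single-particle cryo-electron microscopy (cryo-EM) starts by
picking particles from micrographs, and this step fails for small molecules
\cite{henderson}. Bendory, Boumal, Leeb, Levin and Singer \cite{toward} proposed to
avoid it by applying Kam's autocorrelation analysis \cite{kam} to whole
micrographs. For uniformly distributed orientations, they found the third-order
problem to be ill-conditioned in experiments, and suggested that fourth order
might be needed.

In practice the in-plane rotations are uniform but the viewing directions are
usually not, as noted in \cite{source}. Tilting the specimen is an established
response to this \cite{radermacher,tan}. It also changes the invariants. Without
tilt, the third-order autocorrelation is invariant under rotations of the image
plane, so it is a function of three variables. With tilt and nonuniform $\mu$,
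it is in general a function of four. We use the fourth variable to separate the
molecule from its orientation distribution.

\begin{remark}[Relation of the model to experiments]
The model includes tomographic projection, a point spread function whose Fourier
transform may have zeros, and an unknown orientation distribution. When two tilts
are used, the two micrographs show different particles, so no tilt pairs are
needed. The model omits pixelation, the variation of defocus across a tilted
specimen, and negative contrast relative to the solvent. Nonnegativity of $V$ is
essential to our proof.
\end{remark}

\subsection{Related work}
The closest model is that of Lan, Boumal and Singer \cite{rct}, who reconstructed
molecules numerically from the third-order autocorrelation at a single tilt, with
$\mu$ a point mass. They did not prove uniqueness, and they listed heterogeneity
and more general orientations as problems for future work.

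The closest theorem is due to Balanov, Bendory and Edidin \cite{rigid}. In a
model without projection, they extract the $d$-th rotational moment from the
autocorrelation of order $d+2$, assuming that the signal has a nonzero antipodal
correlation on the boundary of its supporting ball. This gives the sufficient
condition $p\gg\sigma^{2d+4}$, which is $\sigma^{8}$ for $d=2$ and $\sigma^{10}$
for $d=3$. Our hypotheses are not comparable with theirs, but we use only third
order and allow projection. For particles that have already been picked and
centered, see \cite{provable} for uniform orientations, \cite{sharon} for
nonuniform ones, and \cite{nonuniform} for nonuniform ones without projection. We
know of no earlier published uniqueness theorem for three-dimensional structure
from the third-order autocorrelation of projection micrographs.

Several ideas in the proof come from earlier work. Using the longest lag as a
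reference is the basis of the one-dimensional inversion formula in \cite{toward}
and of the argument in \cite{rigid}. The triangular relation between moments of an
object and moments of its projections is classical in tomography with unknown
angles \cite{basu}. Recovering a signal and a rotation distribution together, one
frequency at a time, appears in \cite{nonuniform}. Condition (A1) below is an
analogue of separability in nonnegative matrix factorization \cite{donoho}. The
lower bound combines the reduction in \cite{note} with the moment-matching
argument of \cite{bandeira,perry}.

\section{Axial problem} \label{sec:axial}
We begin with a simpler problem, in which each angular frequency of the molecule
about a fixed axis is known up to two unknown constants. Section \ref{sec:tilt}
reduces the full problem to this one.

\subsection{Admissible molecules}
A \emph{molecule} is a compactly supported Borel probability measure $V$ on
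$\R^3$, and $K$ denotes its support. We say that $V$ has a \emph{unique diameter}
if exactly one unordered pair of distinct points of $K$ attains the largest
distance. It is in \emph{standard position} if these two points are opposite
multiples of $e_3$. We write points as $(\zeta,z)\in\C\times\R$. Standard position
is unique up to the group $H\subset SO(3)$ generated by
$$
Z_\theta(\zeta,z)=(e^{i\theta}\zeta,z)
\quad\text{and}\quad J(\zeta,z)=(\bar\zeta,-z).
$$
For a complex measure $\lambda$ on a symmetric interval, put
$\lambda^*(A)=\overline{\lambda(-A)}$. For an integer $\nu\ge0$, define a complex
measure on $\R$ by
$$
V_\nu(A)=\int_{\{z\in A\}}\zeta^\nu\,dV .
$$

\begin{definition} \label{defV}
A molecule is \emph{admissible} if it has a unique diameter and, in standard
position, the following hold.
\begin{enumerate}
\item[(A1)] Some $(\zeta_0,z_0)\in K$ with $\zeta_0\ne0$ and $z_0\ne0$ is the only
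point of $K$ with $|\zeta|=|\zeta_0|$ and $|z|=|z_0|$.
\item[(A2)] For every $\nu\ge0$, the measures $V_\nu$ and $V_\nu^*$ are linearly
independent over $\C$.
\end{enumerate}
\end{definition}

Both conditions are invariant under $H$. Condition (A1) holds, for example, if the
point of $K$ farthest from the axis is unique and has $z\ne0$. Comparing the zeroth
and first moments of $V_\nu$ and $V_\nu^*$ shows that (A2) follows from
\begin{equation} \label{quad}
\re\left(\overline{\textstyle\int\zeta^\nu\,dV}\;
\textstyle\int\zeta^\nu z\,dV\right)\ne0
\quad\text{for all }\nu\ge0 .
\end{equation}

\begin{proposition} \label{genV}
\textup{(a)} Fix $L\ge3$, positive weights $\pi_1,\dots,\pi_L$ with sum one, and
rotation-invariant probability measures $\rho_1,\dots,\rho_L$ whose common support
is a ball of radius $r\ge0$. Then $\sum_j\pi_j\rho_j(\cdot-c_j)$ is admissible for
almost all centers $c_1,\dots,c_L$.

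\textup{(b)} If $V$ has a unique diameter and satisfies \textup{(A1)}, then
$(1-\tau)V+\tau\delta_{(\zeta_0,z_0)}$ is admissible for all but countably many
$\tau\in[0,1)$.
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\subsection{Recovery from angular frequencies}
Let $\|V\|$ be the $L^2(\R^3)$ norm of $V*e^{-|x|^2}$. This is an inner product
norm on finite signed measures. If $X_0,X_1$ are independent with law $V$, then
\begin{equation} \label{norm}
\|V\|^2=(\pi/2)^{3/2}\,\E\, e^{-|X_1-X_0|^2/2}.
\end{equation}

\begin{theorem} \label{axial}
Let $V$ be admissible and in standard position, and let $V'$ be a molecule.
Suppose that there are constants $a_\nu,b_\nu\in\C$ such that
\begin{equation} \label{modes}
\int\zeta^\nu F(|\zeta|,z)\,dV'
=a_\nu\int\zeta^\nu F(|\zeta|,z)\,dV
+b_\nu\int\bar\zeta^\nu F(|\zeta|,-z)\,dV
\end{equation}
for all $\nu\ge0$ and all monomials $F(r,z)=r^{2l}z^j$. Then $\|V'\|\le\|V\|$, and
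equality implies that $V'=gV$ for some $g\in H$.
\end{theorem}

\begin{proof}
By the Stone--Weierstrass theorem, \eqref{modes} holds for all continuous $F$.
Choose continuous functions $F_l\ge0$, supported within distance $1/l$ of
$(|\zeta_0|,z_0)$, with $\int F_l(|\zeta|,z)\,dV=1$. This is possible because
$(\zeta_0,z_0)\in K$. By (A1) and compactness, the measures $F_l(|\zeta|,z)V$
converge weakly to $\delta_{(\zeta_0,z_0)}$, and $F_l(|\zeta|,-z)$ vanishes on $K$
for large $l$. Hence
$$
\int\zeta^\nu F_l(|\zeta|,z)\,dV'\longrightarrow a_\nu\zeta_0^\nu .
$$
The measures $F_l(|\zeta|,z)V'$ are nonnegative, and the case $\nu=0$ shows that
their masses are bounded. A subsequence converges to a nonnegative measure on the
circle $\{(e^{i\theta}\zeta_0,z_0)\}$, which we regard as a measure $\lambda_1$ in
the variable $\theta$. Since $\zeta_0\ne0$, we get
$a_\nu=\int e^{i\nu\theta}d\lambda_1$. The same argument with $F_l(r,-z)$ and the
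circle $\{(e^{i\theta}\bar\zeta_0,-z_0)\}$ gives a nonnegative measure $\lambda_2$
with $b_\nu=\int e^{i\nu\theta}d\lambda_2$.

It follows that $\int Z_\theta V\,d\lambda_1+\int Z_\theta JV\,d\lambda_2$ satisfies
\eqref{modes} in place of $V'$. The functions $\zeta^\nu|\zeta|^{2l}z^j$ and their
conjugates span the polynomials, so this measure equals $V'$. Thus
$V'=\int_H gV\,d\lambda(g)$ for a probability measure $\lambda$ on $H$. Since
$\|gV\|=\|V\|$, expanding the square gives
$$
\int_H\|gV-V'\|^2\,d\lambda(g)=\|V\|^2-\|V'\|^2,
$$
and both assertions follow.
\end{proof}

\section{Tilted problem} \label{sec:tilt}
\subsection{Invariant features}
Let $X_0,X_1,X_2$ be independent with law $V$, and independent of $R$. The
third-order autocorrelation of the projections, averaged over orientations, is
the probability measure
$$
S_\alpha(V,\mu)=\text{the law of }\big(PR(X_1-X_0),\,PR(X_2-X_0)\big)
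$$
on $\R^2\times\R^2$. A proper rigid motion $x\mapsto Qx+x_0$, with $Q\in SO(3)$,
acts on the pair $(V,\mu)$ by moving $V$ and replacing $\mu$ with $Q\mu$. This
leaves $S_\alpha$ unchanged. Whenever we put $V$ in standard position, we move
$\mu$ with it.

\begin{lemma} \label{distances}
The measure $S_\alpha(V,\mu)$ determines the law of $|X_1-X_0|$. Likewise, a finite
linear combination of such measures determines the same combination of these
laws.
\end{lemma}
\begin{proof}
The function $\Phi(\omega)=\E e^{i\omega\cdot R(X_1-X_0)}$ is real analytic on
$\R^3$ and invariant under rotations about $e_3$. The first marginal of $S_\alpha$
gives $\Phi$ on $\bb^\perp$, and therefore on
$\{|\omega_3|\le|\omega|\sin\alpha\}$. This set has nonempty interior, so $\Phi$ is
determined, and with it the law of $R(X_1-X_0)$. The same argument applies to
linear combinations.
\end{proof}

\subsection{Estimation from measurement}
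Suppose that $V$ is supported in the unit ball, and put $G_R=h*I_R$. Define
$$
A_{V,\mu}(y_1,y_2)=\E\int_{\R^2} G_R(x)G_R(x+y_1)G_R(x+y_2)\,dx,
$$
which vanishes unless $|y_1|,|y_2|\le6$. For such lags, put $y_0=0$,
$M_i(x)=(h*M)(x+y_i)$ and $q(y)=\int h(x)h(x+y)\,dx$. The debiased third-order
autocorrelation of the filtered measurement is
$$
A_M(y_1,y_2)=\frac1p\int_{[0,m]^2}\Big(M_0M_1M_2
-\sigma^2\big(q(y_1)M_2+q(y_2)M_1+q(y_1-y_2)M_0\big)\Big)dx .
$$

\begin{lemma} \label{estimate}
The function $A_{V,\mu}$ determines $S_\alpha(V,\mu)$, and
$(V,\mu)\mapsto A_{V,\mu}$ is continuous from the weak topology to $L^2$. Moreover,
$\E A_M=A_{V,\mu}$ and
$$
\E\|A_M-A_{V,\mu}\|_{L^2}^2\le \frac{C(1+\sigma^6)}{\gamma p},
$$
where the norm is taken over $|y_1|,|y_2|\le6$ and $C$ depends only on $h$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\subsection{Using the longest chord}
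If a projected chord is nearly as long as the diameter, then its endpoints are
near the ends of the diameter, and the diameter is nearly parallel to the image
plane. Because of the tilt, the direction of this chord in the image carries
information about $n$. We now make this precise.

Put $\Delta=X_1-X_0$ and $Y=X_2-(X_0+X_1)/2$. When $PR\Delta\ne0$, let
$u=PR\Delta/|PR\Delta|$ and $u^\perp=u\times\bb$, and define
$$
(s,t,y,z)=\big(e_3\cdot u^\perp,\ e_3\cdot u,\ PRY\cdot u^\perp,\ PRY\cdot u\big).
$$
Then $s^2+t^2=\sin^2\alpha$. A \emph{test function} is a continuous function
$\varphi$ on $\{s^2+t^2=\sin^2\alpha\}\times\R^2$ that vanishes whenever $|s|$ is
below some positive threshold. For an integer $N\ge1$, set
$$
\Lambda_N(\varphi)=2\pi c_N\,\E\big[\,|PR\Delta|^N|s|\,\varphi(s,t,y,z)\big],
\qquad c_N^{-1}=\int_{-1}^1(1-\eta^2)^{(N-1)/2}d\eta,
$$
where the integrand is zero if $PR\Delta=0$. Note that $\Lambda_N(\varphi)$ is the
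integral of a known function against $S_\alpha(V,\mu)$.

We write points of the sphere as $n=(\xi,t)\in\C\times\R$. For $|t|<\sin\alpha$, put
$$
s_\pm=\pm\sqrt{\sin^2\alpha-t^2},\qquad w_\pm=\cos\alpha+is_\pm,
$$
so that $|w_\pm|=|\xi|$.

\begin{lemma} \label{chord}
Let $V$ have a unique diameter and be in standard position, and let $\mu$ be any
probability measure on $\mathbb{S}^2$. For every test function, the ratio
$\Lambda_N(\varphi)/\E|\Delta|^N$ converges as $N\to\infty$ to
$$
\Lambda(\varphi)=\frac12\sum_{g\in\{\mathrm{id},J\}}\sum_\pm
\iint_{|t|<\sin\alpha}
\varphi\Big(s_\pm,t,\im\frac{\zeta w_\pm}{\xi},z\Big)
\,d(g\mu)(\xi,t)\,d(gV)(\zeta,z).
$$
\end{lemma}

\begin{proof}
Condition on $n,X_0,X_1,X_2$ with $\Delta\ne0$, and put $d=\Delta/|\Delta|$. The
vector $v=R^{-1}\bb$ is uniform on the circle $\{|v|=1,\ v\cdot n=\cos\alpha\}$.
Parametrize this circle by $\phi\in[0,2\pi)$ so that $dv/d\phi=n\times v$, and let
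$\eta=v\cdot d$. Then
$$
|PR\Delta|=|\Delta|\sqrt{1-\eta^2},\qquad
R^{-1}u=\frac{d-\eta v}{\sqrt{1-\eta^2}},\qquad
R^{-1}u^\perp=\frac{d\times v}{\sqrt{1-\eta^2}} .
$$
Thus $(s,t,y,z)$ is a function of $(v,d,n,Y)$, and
\begin{equation} \label{jac}
s\sqrt{1-\eta^2}=n\cdot(d\times v)=-\frac{d\eta}{d\phi}.
\end{equation}
The square of this quantity is the Gram determinant of $n,d,v$, namely
$$
\Gamma=\sin^2\alpha-(n\cdot d)^2-\eta^2+2(n\cdot d)\,\eta\cos\alpha .
$$
Given $(\eta,d,n)$ with $\Gamma>0$, exactly two points $v$ of the circle satisfy
$v\cdot d=\eta$, one for each sign of $s$, and they depend continuously on
$(\eta,d,n)$. Let $\Psi(\eta,d,n,Y)$ be the sum of the values of $\varphi$ at these
two points, and set $\Psi=0$ if $\Gamma\le0$. Since $Y$ ranges over a compact set,
$\Psi$ is bounded. It is continuous for $|\eta|\le1/2$, because there
$s^2\le4\Gamma/3$ and $\varphi$ vanishes for small $|s|$.

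Changing variables from $\phi$ to $\eta$ by \eqref{jac} gives
$$
\Lambda_N(\varphi)=\E\Big[|\Delta|^N c_N\int_{-1}^1(1-\eta^2)^{(N-1)/2}
\,\Psi(\eta,d,n,Y)\,d\eta\Big].
$$
The kernel is an approximate identity, so the normalized inner integral converges
to $\Psi(0,d,n,Y)$, uniformly in $(d,n,Y)$. Reweight the law of $(X_0,X_1)$ by
$|\Delta|^N/\E|\Delta|^N$. Since the diameter is unique and the weight is symmetric,
the reweighted law converges weakly to the uniform law on the two orderings of
the ends of the diameter. Therefore
$$
\frac{\Lambda_N(\varphi)}{\E|\Delta|^N}\longrightarrow
\frac12\,\E\big[\Psi(0,e_3,n,X_2)+\Psi(0,-e_3,n,X_2)\big].
$$
The function $\Psi$ is invariant under simultaneous rotation of $d,n,Y$, so the
second term equals $\Psi(0,e_3,Jn,JX_2)$.

It remains to evaluate $\Psi$ at $\eta=0$, $d=e_3$, $n=(\xi,t)$ and $Y=(\zeta,z)$.
Here $\Gamma=\sin^2\alpha-t^2$, $v=(e^{i\theta},0)$ for some $\theta$, and
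$d\times v=(ie^{i\theta},0)$. Hence $\xi e^{-i\theta}=\cos\alpha+is=w_\pm$ and
$y=\im(\zeta e^{-i\theta})=\im(\zeta w_\pm/\xi)$, which gives the stated formula.
\end{proof}

\subsection{Nondegenerate orientation distributions} \label{sec:nondeg}
We call $\mu$ \emph{entire} if its density is the restriction to $\mathbb{S}^2$ of an
entire function on $\C^3$. Examples are the von Mises--Fisher densities,
proportional to $e^{\kappa\,n_0\cdot n}$ with $n_0\in\mathbb{S}^2$, and arbitrary
mixtures of them with bounded $\kappa$. We treat two settings.
\begin{enumerate}
\item[(I)] There is one tilt $\alpha_1$. The true and the competing orientation
distributions are entire.
\item[(II)] There are two tilts $\alpha_1<\alpha_2$. The true orientation
distribution has a bounded density, and the competing one is arbitrary.
\end{enumerate}

Let $V$ be in standard position, and let $B=(-\sin\alpha_1,\sin\alpha_1)$. For
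$\nu\ge0$, define a complex measure on $B$ by
$$
\mu_\nu(A)=\int_{\{t\in A\}}\xi^{-\nu}\,d\mu(\xi,t).
$$
This is well defined because $|\xi|>\cos\alpha_1$ for $t\in B$. We identify
absolutely continuous measures with their densities. If $\mu$ has the entire
density $\sum c_{jkl}\,\xi^j\bar\xi^kt^l$, then up to a constant factor
\begin{equation} \label{entire}
\mu_\nu(t)=\sum_{k,l}c_{k+\nu,k,l}\,(1-t^2)^kt^l,
\end{equation}
so $\mu_\nu$ and $\mu_\nu^*$ extend to entire functions of $t$. Let $E_\nu$ be the
span of $\mu_\nu$ and $\mu_\nu^*$, taken over $\C$ if $\nu\ge1$ and over $\R$ if
$\nu=0$.

For each tilt $\alpha$, define real even polynomials $T_\nu$ and $D_\nu$ by
$w_\pm^\nu=T_\nu(t)+is_\pm D_\nu(t)$. With $c=\cos\alpha$, they are
\begin{equation} \label{TD}
\begin{aligned}
T_\nu(t)&=\sum_j\binom{\nu}{2j}c^{\nu-2j}(t^2-1+c^2)^j,\\
D_\nu(t)&=\sum_j\binom{\nu}{2j+1}c^{\nu-2j-1}(t^2-1+c^2)^j.
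\end{aligned}
\end{equation}
Thus $\deg T_\nu=2\lfloor\nu/2\rfloor$, $D_0=0$, and
$\deg D_\nu=2\lfloor(\nu-1)/2\rfloor$ for $\nu\ge1$. Let $\cN_k$ be the set of
integers $0\le\nu\le k$ with the same parity as $k$. We will need the equations
\begin{equation} \label{system}
\sum_{\nu\in\cN_k}T_\nu\re U_\nu=0,\qquad
\sum_{\nu\in\cN_k}D_\nu\im U_\nu=0\qquad\text{on }B .
\end{equation}

\begin{definition} \label{defmu}
Let $\mu$ be entire in setting (I), or have a bounded density in setting (II). It
is \emph{nondegenerate} if the following holds for every $k\ge2$. Suppose that
\eqref{system} holds almost everywhere at each tilt, where
$$
U_\nu=a_\nu\mu_\nu+b_\nu\mu_\nu^*\quad\text{for }\nu\in\cN_{k-2},
$$
with complex coefficients (real for $\nu=0$), and where $U_k$ is entire in setting
(I) and measurable in setting (II). Then all $a_\nu$ and $b_\nu$ vanish.
\end{definition}

The definition does not depend on the choice of standard position, because
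$Z_\theta$ multiplies $\mu_\nu$ and $\mu_\nu^*$ by phases and $J$ exchanges them.
Taking $k=\nu+2$ and all other terms equal to zero shows that $\dim E_\nu=2$ for
nondegenerate $\mu$. In particular, the uniform distribution is degenerate. The
next result shows that nondegeneracy is generic.

\begin{proposition} \label{genmu}
Fix either setting and any tilts. There are polynomial functions
$\mathcal{D}_2,\mathcal{D}_3,\dots$ of the density such that $\mu$ is nondegenerate if
and only if $\mathcal{D}_k(\mu)\ne0$ for all $k$. If $n_0$ is neither parallel nor
perpendicular to the diameter, then the density proportional to
$e^{\kappa\,n_0\cdot n}$ is nondegenerate for all but countably many $\kappa>0$.
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

In particular, no $\mathcal{D}_k$ is identically zero. Any segment of densities that
contains one nondegenerate density contains only countably many degenerate ones.

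\subsection{Recovery from invariant features}
A pair $(V,\mu)$ is \emph{admissible} if $V$ is admissible and $\mu$ is
nondegenerate. A pair $(V',\mu')$ is a \emph{candidate} if $V'$ has a unique
diameter and, in setting (I), $\mu'$ is entire. Primes denote objects built from
$(V',\mu')$. For $\nu\in\cN_k$ and $j\ge0$, put
$$
V_{\nu kj}=\int|\zeta|^{k-\nu}\zeta^\nu z^j\,dV,\qquad
W_{\nu kj}=V_{\nu kj}\,\mu_\nu+(-1)^j\,\overline{V_{\nu kj}}\,\mu_\nu^*\in E_\nu .
$$
Projection mixes the measures $W_{\nu kj}$ with different values of $\nu$. The
following lemma separates them.

\begin{lemma} \label{march}
Let $(V,\mu)$ be admissible and let $(V',\mu')$ be a candidate, both in standard
position. If $\Lambda=\Lambda'$ at each tilt, then $W_{\nu kj}=W'_{\nu kj}$ and
$E_\nu=E'_\nu$ for all indices.
\end{lemma}

\begin{proof}
Take $\varphi=\chi(t)\mathbf{1}_{\{\pm s>0\}}y^kz^j$, where $\chi$ is continuous with
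compact support in $B$. Since $|w_\pm|=|\xi|$, the expansion of a power of the
cosine gives
$$
\Big(\im\frac{\zeta w_\pm}{\xi}\Big)^k
=\sum_{\nu\in\cN_k}c_{k\nu}|\zeta|^{k-\nu}
\re\Big[\Big(\frac{-i\zeta w_\pm}{\xi}\Big)^\nu\Big]
$$
with constants $c_{k\nu}>0$. Applying $J$ replaces $\mu_\nu$ by $\mu_\nu^*$ and
$V_{\nu kj}$ by $(-1)^j\overline{V_{\nu kj}}$. So $\Lambda=\Lambda'$ yields, as
measures on $B$,
\begin{equation} \label{raw}
\sum_{\nu\in\cN_k}\re(w_\pm^\nu U_\nu)=0,
\qquad U_\nu=c_{k\nu}(-i)^\nu\big(W_{\nu kj}-W'_{\nu kj}\big).
\end{equation}
Since $s_+>0$ on $B$, the sum and the difference of these two equations give
\eqref{system}.

We first show that, for any $k$,
\begin{equation} \label{span}
W_{kkj}=W'_{kkj}\text{ for all }j\quad\Longrightarrow\quad E_k=E'_k .
\end{equation}
The sequences $(V_{kkj})_j$ and $((-1)^j\overline{V_{kkj}})_j$ are the moment
sequences of $V_k$ and $V_k^*$. They are linearly independent by (A2), so the
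measures $W_{kkj}$ span $E_k$. Hence $E_k\subseteq E'_k$, and equality follows from
$\dim E_k=2\ge\dim E_k'$.

We now use induction on $k$. For $k=0$, equation \eqref{raw} says that
$W_{00j}=W'_{00j}$, so $E_0=E'_0$. In particular $\mu'_0$ has a bounded density on
$B$. So does every $\mu'_\nu$, because $|\mu'_\nu|\le(\cos\alpha_1)^{-\nu}\mu'_0$.
All the measures $U_\nu$ are therefore functions, and in setting (I) they are
entire.

Let $k\ge1$, and assume that $E_\nu=E'_\nu$ for $\nu<k$. Fix $j$. In \eqref{system}
we have $U_\nu\in E_\nu$ for $\nu<k$, so these terms vanish by nondegeneracy (there
are none if $k=1$). What remains is $T_k\re U_k=D_k\im U_k=0$. The polynomials $T_k$
and $D_k$ are nonzero, so $U_k=0$ too. Thus $W_{\nu kj}=W'_{\nu kj}$ for all
$\nu\in\cN_k$ and all $j$, and \eqref{span} completes the induction.
\end{proof}

\begin{proposition} \label{rigidity}
Under the assumptions of Lemma \ref{march}, $\|V'\|\le\|V\|$. If equality holds,
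then after an element of $H$ is applied to $(V',\mu')$, we have $V'=V$, and $\mu'=\mu$
on the zone $\{t\in B\}$. In setting \textup{(I)}, we then have $\mu'=\mu$ on all of
$\mathbb{S}^2$.
\end{proposition}

\begin{proof}
By Lemma \ref{march}, $\mu'_\nu$ and $(\mu'_\nu)^*$ form a basis of $E_\nu$. Write
$$
\mu_\nu=a_\nu\mu'_\nu+\bar b_\nu(\mu'_\nu)^*,\quad\text{so that}\quad
\mu_\nu^*=b_\nu\mu'_\nu+\bar a_\nu(\mu'_\nu)^* .
$$
Comparing the coefficients of $\mu'_\nu$ in $W_{\nu kj}=W'_{\nu kj}$ gives
$$
V'_{\nu kj}=a_\nu V_{\nu kj}+b_\nu(-1)^j\,\overline{V_{\nu kj}},
$$
which is \eqref{modes} for $F(r,z)=r^{k-\nu}z^j$. Theorem \ref{axial} gives the
inequality and, in the case of equality, $V'=gV$ with $g\in H$.

Apply $g^{-1}$ to $(V',\mu')$. This preserves standard position and $S_\alpha$, and
hence preserves $\Lambda'$. Now $V'=V$, and Lemma \ref{march} gives
$$
V_{\nu\nu j}(\mu_\nu-\mu'_\nu)
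+(-1)^j\,\overline{V_{\nu\nu j}}\,(\mu_\nu-\mu'_\nu)^*=0\quad\text{for all }j.
$$
By (A2), $\mu_\nu=\mu'_\nu$ for every $\nu\ge0$. So the real measures $\mu$ and $\mu'$
have the same azimuthal Fourier coefficients on the zone, and they agree there.
In setting (I) both densities are real analytic, so they agree everywhere.
\end{proof}

\begin{theorem} \label{main}
In setting \textup{(I)} or \textup{(II)}, let $(V,\mu)$ be admissible and let
$(V',\mu')$ be a candidate. If $S_\alpha(V,\mu)=S_\alpha(V',\mu')$ at each tilt, then a
proper rigid motion takes $V'$ to $V$. In setting \textup{(I)}, the same motion takes
$\mu'$ to $\mu$.
\end{theorem}

\begin{proof}
Put both pairs in standard position. By Lemma \ref{distances}, $|\Delta|$ and
$|\Delta'|$ have the same law. Since $\Lambda_N=\Lambda'_N$, Lemma \ref{chord} gives
$\Lambda=\Lambda'$ at each tilt. By \eqref{norm} we also have $\|V\|=\|V'\|$, and
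Proposition \ref{rigidity} applies.
\end{proof}

Second order would not be enough: $V$ and its image under $x\mapsto-x$ give the same
law of $PR\Delta$ for every $\mu$ and every tilt.

\begin{remark}[Elongated molecules]
In setting (I), suppose that $K$, apart from the two ends of its diameter, lies in
the open ball for which these ends are antipodal. Then Theorem \ref{main} holds for
every molecule $V'$, because $V'$ automatically has a unique diameter.

To see this, note that $K$ and $K'$ have the same largest distance $\ell$ by Lemma
\ref{distances}. Take $x_0',x_1',x_2'\in K'$ with $|x_1'-x_0'|=\ell$. An entire density
is positive on a dense set, so the law of $R'$ has full support. Rotating the
triangle $(x_0',x_1',x_2')$ to be parallel to the image plane shows that a congruent
copy of it lies in the support of $S_\alpha$. It is therefore congruent to a
projection of a triangle $(x_0,x_1,x_2)$ in $K$, and $x_0,x_1$ must be the ends of the
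diameter. Either $x_2\in\{x_0,x_1\}$, and then $x_2'\in\{x_0',x_1'\}$, or
$$
|x_2'-\tfrac12(x_0'+x_1')|\le|x_2-\tfrac12(x_0+x_1)|<\ell/2 .
$$
So no other pair of points of $K'$ is at distance $\ell$.
\end{remark}

\begin{remark}[Exact preferred orientation]
A point mass $\mu=\delta_{(\xi_0,t_0)}$, as in \cite{source,rct}, is outside both
settings. If $0<|t_0|<1$, then an admissible $V$ is still determined among molecules
with a unique diameter, for arbitrary $\mu'$, provided that $S_\alpha$ is known for an
interval of tilts.

Indeed, the Fourier transform of $S_\alpha$ is analytic in $\alpha$, so $S_\alpha$ is
known for all tilts. Choose $\alpha_1$ with $\sin\alpha_1>|t_0|$, and use \eqref{raw}
for infinitely many $\alpha\ge\alpha_1$. For almost every $t$ with respect to
$\sum_\nu|U_\nu|$, it says that a trigonometric polynomial in $\arg w_\pm$ has
infinitely many zeros. Hence every $U_\nu$ vanishes. Also $\dim E_\nu=2$, since
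$\mu_\nu$ and $\mu^*_\nu$ are nonzero masses at $t_0$ and $-t_0$. The rest of the proof
is unchanged.
\end{remark}

\subsection{Mixtures}
The longest chord selects the largest species in a heterogeneous specimen, so
the species can be recovered one at a time. Their number need not be known, and
each may have its own orientation distribution.

\begin{theorem} \label{mix}
In setting \textup{(I)}, suppose that
$$
\sum_{i=1}^{L}\pi_i\,S_\alpha(V_i,\mu_i)=\sum_{i=1}^{L'}\pi'_i\,S_\alpha(V'_i,\mu'_i),
$$
where the weights are positive, all pairs are admissible, and on each side the
lengths of the diameters strictly decrease with $i$. Then $L=L'$, $\pi_i=\pi'_i$, and
for each $i$ a proper rigid motion takes $(V_i',\mu_i')$ to $(V_i,\mu_i)$.
\end{theorem}

\begin{proof}
By Lemma \ref{distances}, the numbers $\Sigma_N=\sum_i\pi_i\E|\Delta_i|^N$ are the same
for both mixtures. Since $(\E|\Delta_i|^N)^{1/N}$ tends to the length of the $i$-th
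diameter,
\begin{equation} \label{top}
\Sigma_N\sim\pi_1\E|\Delta_1|^N\quad\text{and}\quad
\Sigma_N\sim\pi'_1\E|\Delta'_1|^N .
\end{equation}
Compute $\Lambda_N$ from either mixture and divide by $\Sigma_N$. By Lemma \ref{chord}
and \eqref{top}, the limit is the functional $\Lambda$ of its first pair. The two
first pairs therefore have the same $\Lambda$. Both are admissible, so Proposition
\ref{rigidity} applies in both directions and gives $\|V_1\|=\|V'_1\|$. By its equality
case, the pairs agree up to a proper rigid motion. Then \eqref{top} gives
$\pi_1=\pi_1'$. Subtract this term from both sides and repeat. Since the weights are
positive, the two sides become empty at the same step.
\end{proof}

\section{Estimation and sample complexity}
\subsection{Optimization problem}
Let $\Theta$ be a weakly compact set of candidates whose molecules are supported in
the unit ball. We observe an independent measurement \eqref{Meq} with $p$ particles
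at each tilt, and choose
\begin{equation} \label{ls}
(\hat V,\hat\mu)\in\operatorname*{argmin}_{(V',\mu')\in\Theta}\
\sum_{\text{tilts}}\|A_M-A_{V',\mu'}\|_{L^2}^2 .
\end{equation}
A minimizer exists by Lemma \ref{estimate}. The error $\dist(V,V')$ is the smallest
$1$-Wasserstein distance between $V$ and a proper rigid motion of $V'$.

\begin{example}
The family $\Theta$ may be infinite-dimensional. Fix a small $c>0$. Take all $V$ in
the unit ball for which there are points $a,b$ with $|a-b|\ge c$ such that the closed
balls of each radius $r\le1$ about $a$ and $b$ have mass at least $cr^{1/c}$, and
$$
|x-y|\le|a-b|-c\min\{|x-a|^2+|y-b|^2,\ |x-b|^2+|y-a|^2\}
$$
for all $x,y\in K$. These conditions force a unique diameter and pass to weak limits.
For $\mu$, take all mixtures of von Mises--Fisher densities with $\kappa\le1/c$ in
setting (I), and all probability measures in setting (II).
\end{example}

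\subsection{Recovery from noisy micrographs}
\begin{theorem} \label{upper}
In either setting, let the true pair $(V,\mu)\in\Theta$ be admissible. For every
$\delta>0$ there is a constant $C$, depending on $\delta$, $V$, $\mu$, $\Theta$, $h$ and
the tilts, such that
$$
\mathbb{P}\big(\dist(\hat V,V)\ge\delta\big)\le\frac{C(1+\sigma^6)}{\gamma p}
$$
for all $\sigma$, all $p$ and all separated locations. If every pair in $\Theta$ is
admissible, then $C$ can be chosen independently of $(V,\mu)$.
\end{theorem}

\begin{proof}
Combine the autocorrelations at the different tilts into one vector. The set of
$(V',\mu')\in\Theta$ with $\dist(V',V)\ge\delta$ is compact. On this set
$\|A_{V',\mu'}-A_{V,\mu}\|_{L^2}$ is continuous and positive, by Lemma \ref{estimate} and
Theorem \ref{main}, so it is at least some $\beta>0$. If $\dist(\hat V,V)\ge\delta$,
then \eqref{ls} and the triangle inequality give $\|A_M-A_{V,\mu}\|_{L^2}\ge\beta/2$.
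The bound follows from Lemma \ref{estimate} and Markov's inequality. For the last
assertion, apply the compactness argument in $\Theta\times\Theta$.
\end{proof}

\subsection{A matching lower bound}
\begin{theorem} \label{lower}
In either setting, there are admissible pairs $(V,\mu)$ and $(V',\mu)$ and constants
$c,\delta>0$ with the following property. If $\sigma\ge1$ and $p\le c\sigma^6$, then
every estimator has error at least $\delta$ with probability at least $1/3$ under one
of the two pairs. This holds even if $\mu$ and the locations are known.
\end{theorem}

\begin{proof}
Let $Q=Z_{\pi/2}$, $c_1=(1,0,0)$, $c_2=(0,\frac12,\frac12)$ and
$\rho=\frac14\delta_{c_1}+\frac34\delta_{c_2}$. Put
$$
V=\tfrac13\rho+\tfrac23Q\rho,\qquad V'=\tfrac23\rho+\tfrac13Q\rho .
$$
Both measures have the same four atoms, and the unique diameter joins $c_1$ to $Qc_2$.
In standard position, the heights of $c_1,Qc_2,Qc_1,c_2$ are proportional to
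$5,-5,-1,-2$, and the last two points are off the axis. So (A1) holds at $Qc_1$. Each
$V_\nu$ and $V'_\nu$ has an atom at the height of $Qc_1$ and none at the opposite
height, which gives (A2). The ends of the diameter carry the masses
$\frac1{12},\frac6{12}$ in $V$ and $\frac2{12},\frac3{12}$ in $V'$. Hence
$2\delta:=\dist(V,V')>0$.

In the original coordinates, let $\mu$ have density proportional to
$e^{\kappa\,e_3\cdot n}$. The diameter has direction $(3,0,-1)$, so by Proposition
\ref{genmu} we can choose $\kappa$ to make $\mu$ nondegenerate. Since $Q\mu=\mu$, the
rotations $R$ and $RQ$ have the same law. With $F_R=h*(PR\rho)$, we have
$$
I_R=\tfrac13F_R+\tfrac23F_{RQ},\qquad I'_R=\tfrac23F_R+\tfrac13F_{RQ}.
$$
Both images have mean $\E F_R$ and second moment
$\frac59\E F_R^{\otimes2}+\frac29\E(F_R\otimes F_{RQ}+F_{RQ}\otimes F_R)$.

Given the locations, the data at each tilt consist of $p$ independent copies of
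$I_R+\sigma\varepsilon$ on a disc, together with pure noise. Subtract the common mean,
and call the centered images $I$ and $I'$. Their $L^2$ norms are bounded by a
constant $C_0$. Let $f$ and $f'$ be the densities of one centered observation with
respect to pure noise, and let $\E_0$ denote expectation under pure noise. Jensen's
inequality gives $f'\ge e^{-C_0^2/2\sigma^2}$. Using the identity
$\E_0ff'=\E e^{\langle I,I'\rangle/\sigma^2}$ for independent $I,I'$, and its analogues
for $f^2$ and $f'^2$, we obtain for $\sigma\ge1$
$$
\E_0\frac{(f-f')^2}{f'}\le e^{C_0^2/2\sigma^2}\sum_{j\ge3}
\frac{\|\E I^{\otimes j}-\E I'^{\otimes j}\|_{L^2}^2}{j!\,\sigma^{2j}}
\le\frac{C}{\sigma^6}.
$$
This $\chi^2$ divergence bounds the Kullback--Leibler divergence, so the latter is at
most $2Cp\sigma^{-6}$ for the full data. For small $c$, Pinsker's inequality bounds the
total variation distance by $1/3$. Every test between the two pairs then errs with
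probability at least $1/3$ under one of them. Apply this to the test that picks the
molecule closer to the estimate.
\end{proof}

\section{Discussion}
For admissible molecules and nondegenerate orientation distributions, the
third-order statistic used for planar targets in \cite{source} also identifies a
three-dimensional structure among candidates with a unique diameter, once the
specimen is tilted. The orientation distribution need not be known or strongly
concentrated. Over compact admissible families, the worst-case exponent of the
sample complexity is six whether or not the particles have been picked.

The proof passes to a limit at the boundary of the support and uses analytic
continuation. It gives neither an efficient algorithm nor a bound on the number of
particles in terms of resolution, and finding such a bound is the main question it
leaves open. It also does not cover uniform orientations, signed densities,
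molecules with rotational symmetry, or a single tilt with an orientation density
that is not entire.

\begin{thebibliography}{99}

\bibitem{rigid} A.~Balanov, T.~Bendory and D.~Edidin, \emph{Orbit recovery under the
rigid motions group}, arXiv:2512.07405.

\bibitem{provable} A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer and
N.~Sharon, \emph{Provable method of moments for cryo-EM}, arXiv:2610.17892.

\bibitem{note} A.~Balanov, S.~Kreymer and T.~Bendory, \emph{A note on the sample
complexity of multi-target detection}, arXiv:2501.11980.

\bibitem{bandeira} A.~S.~Bandeira, J.~Niles-Weed and P.~Rigollet, \emph{Optimal rates
of estimation for multi-reference alignment}, Math. Stat. Learn. 2 (2019), 25--75.

\bibitem{basu} S.~Basu and Y.~Bresler, \emph{Uniqueness of tomography with unknown
view angles}, IEEE Trans. Image Process. 9 (2000), 1094--1106.

\bibitem{toward} T.~Bendory, N.~Boumal, W.~Leeb, E.~Levin and A.~Singer, \emph{Toward
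single particle reconstruction without particle picking: Breaking the detection
limit}, SIAM J. Imaging Sci. 16 (2023), 886--910; see also arXiv:1810.00226v1.

\bibitem{nonuniform} T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer and N.~Sharon,
\emph{Provable orbit recovery over $SO(3)$ from the non-uniform second moment},
arXiv:2602.20590.

\bibitem{source} T.~Bendory, T.-Y.~Lan, N.~F.~Marshall, I.~Rukshin and A.~Singer,
\emph{Multi-target detection with rotations}, Inverse Probl. Imaging 17 (2023),
362--380.

\bibitem{donoho} D.~Donoho and V.~Stodden, \emph{When does non-negative matrix
factorization give a correct decomposition into parts?}, Adv. Neural Inf. Process.
Syst. 16 (2003).

\bibitem{henderson} R.~Henderson, \emph{The potential and limitations of neutrons,
electrons and X-rays for atomic resolution microscopy of unstained biological
molecules}, Q. Rev. Biophys. 28 (1995), 171--193.

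\bibitem{kam} Z.~Kam, \emph{The reconstruction of structure from electron micrographs
of randomly oriented particles}, J. Theor. Biol. 82 (1980), 15--39.

\bibitem{rct} T.-Y.~Lan, N.~Boumal and A.~Singer, \emph{Random conical tilt
reconstruction without particle picking in cryo-electron microscopy},
arXiv:2101.03500.

\bibitem{perry} A.~Perry, J.~Weed, A.~S.~Bandeira, P.~Rigollet and A.~Singer,
\emph{The sample complexity of multireference alignment}, SIAM J. Math. Data Sci. 1
(2019), 497--517.

\bibitem{radermacher} M.~Radermacher, T.~Wagenknecht, A.~Verschoor and J.~Frank,
\emph{Three-dimensional reconstruction from a single-exposure, random conical tilt
series applied to the 50S ribosomal subunit of Escherichia coli}, J. Microsc. 146
(1987), 113--136.

\bibitem{sharon} N.~Sharon, J.~Kileel, Y.~Khoo, B.~Landa and A.~Singer, \emph{Method
of moments for 3-D single particle ab initio modeling with non-uniform distribution
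of viewing angles}, arXiv:1907.05377.

\bibitem{tan} Y.~Z.~Tan et al., \emph{Addressing preferred specimen orientation in
single-particle cryo-EM through tilting}, Nat. Methods 14 (2017), 793--796.

\end{thebibliography}

\appendix
\section{Technical lemmas} \label{app}

\subsection*{Proof of Proposition \ref{genV}}
(a) For almost all centers the pairwise distances are distinct. The union of the
balls then has a unique diameter, which has the same axis and midpoint as the most
distant pair of centers. There are finitely many pairs, so it suffices to treat the
case where this pair is $c_1,c_2$. Fix these two centers, and write
$c_j=(\zeta_j,z_j)$ in the corresponding standard coordinates.

For almost all $c_3,\dots,c_L$, the numbers $|\zeta_j|$ with $j\ge3$ are distinct and
positive, and $z_j\ne0$. The point of $K$ farthest from the axis is then unique and
has $z\ne0$, which gives (A1). The polynomials $\zeta^\nu$ and $\zeta^\nu z$ are
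harmonic. By the mean value property, the left side of \eqref{quad} is
$$
\re\Big(\overline{\textstyle\sum_j\pi_j\zeta_j^\nu}\;
\textstyle\sum_j\pi_j\zeta_j^\nu z_j\Big).
$$
This polynomial in $c_3,\dots,c_L$ is nonzero when $\zeta_j=1$ and $z_j$ is large for
all $j\ge3$. Its zero set is therefore null, and so is the union of these sets over
$\nu$. Fubini's theorem completes the proof.

(b) For $\tau<1$ the support is unchanged. The left side of \eqref{quad} is a
polynomial in $\tau$ whose value at $\tau=1$ is $|\zeta_0|^{2\nu}z_0\ne0$, so it has
finitely many zeros for each $\nu$. \qed

\subsection*{Proof of Lemma \ref{estimate}}
Let $A_0$ be the third-order autocorrelation of $h*h$. Writing each factor $G_R$ as
an integral against $V$ shows that $A_{V,\mu}=A_0*S_\alpha(V,\mu)$. The Fourier
transform of $A_0$ is $(\hat h(k_1)\hat h(k_2)\hat h(-k_1-k_2))^2$. This is a product
of nonzero entire functions, so it is nonzero on a dense subset of $\R^4$. Hence
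$A_{V,\mu}$ determines $S_\alpha(V,\mu)$. The measure $S_\alpha(V,\mu)$ depends
continuously on $(V,\mu)$ in the weak topology, and $A_0$ is bounded and continuous.
Dominated convergence gives continuity in $L^2$.

Let $G=\sum_jG_{R_j}(\cdot-x_j)$. Then $h*M-G$ is a centered Gaussian field with
covariance $\sigma^2q$. Given the rotations, the integrand of $A_M$ therefore has mean
$G(x)G(x+y_1)G(x+y_2)$. Each $G_R$ vanishes outside the open disc of radius $3$, and
$|y_i|\le6$. By the separation condition, this product is nonzero only when all three
factors come from the same particle. The discs of radius $3$ about the locations lie
in $[0,m]^2$, so $\E A_M=A_{V,\mu}$.

The integrand at $x$ depends only on the noise within distance $7$ of $x$ and on the
rotations of the particles located within distance $9$ of $x$. Its values at points
more than $18$ apart are thus independent. Since $|G|\le\|h*h\|_\infty$, its second
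moment is at most $C(1+\sigma^6)$. By the Cauchy--Schwarz inequality, the variance of
$A_M(y_1,y_2)$ is at most $Cm^2(1+\sigma^6)/p^2$, with a larger $C$. Integrating over
the lags and using $\gamma=p/m^2$ gives the bound. \qed

\subsection*{Proof of Proposition \ref{genmu} (Determinants)}
Fix $k\ge2$. For coefficients $(a_\nu,b_\nu)$ as in Definition \ref{defmu}, put
$$
F=\sum_{\nu\in\cN_{k-2}}T_\nu\re U_\nu,\qquad
G=\sum_{\nu\in\cN_{k-2}}D_\nu\im U_\nu .
$$
In setting (I), $F$ and $G$ extend to entire functions. An entire $U_k$ solving
\eqref{system} exists exactly when $T_k$ divides $F$ and $D_k$ divides $G$. Let
$\mathcal{L}_k$ send the coefficients to the two remainders, that is, to the Hermite
interpolants of $F$ and $G$ at the complex zeros of $T_k$ and $D_k$, respectively.

In setting (II), we mark the two tilts by superscripts. Since $T_k$ and $D_k$ have
finitely many zeros, a measurable $U_k$ solving \eqref{system} at both tilts exists
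exactly when
$$
F^{(1)}T_k^{(2)}-F^{(2)}T_k^{(1)}\quad\text{and}\quad
G^{(1)}D_k^{(2)}-G^{(2)}D_k^{(1)}
$$
vanish in $L^2(B)$. Let $\mathcal{L}_k$ send the coefficients to these two functions.

In both settings, $\mathcal{L}_k$ is a real linear map on a finite-dimensional space,
and it depends linearly on the density of $\mu$. Nondegeneracy means that every
$\mathcal{L}_k$ is injective. So we may take the Gram determinant
$\mathcal{D}_k=\det(\mathcal{L}_k^\top\mathcal{L}_k)$.

\subsection*{Proof of Proposition \ref{genmu} (von Mises--Fisher densities)}
After a rotation $Z_\theta$, we have $n_0=(\xi_0,t_0)$ with $\xi_0>0$ and $t_0\ne0$. By
\eqref{entire}, for $\kappa>0$ the function $\mu_\nu$ is a positive multiple of
$e^{\kappa t_0t}\beta_\nu(t)$, where
$$
\beta_\nu(t)=\sum_{j\ge0}\frac{\nu!}{j!\,(j+\nu)!}
\Big(\frac{\kappa^2\xi_0^2(1-t^2)}{4}\Big)^j .
$$
Injectivity of $\mathcal{L}_k$ is therefore unaffected if we replace $\mu_\nu$ and
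$\mu_\nu^*$ by
$$
\beta_\nu(t)\cosh(\kappa t_0t)\quad\text{and}\quad
\beta_\nu(t)\frac{\sinh(\kappa t_0t)}{\kappa t_0}.
$$
These functions are entire in $(\kappa,t)$, and they equal $1$ and $t$ at $\kappa=0$.
The resulting Gram determinant is real analytic in $\kappa\in\R$. It has countably many
zeros provided that it is nonzero at $\kappa=0$. So it remains to prove injectivity
when $U_\nu=a_\nu+b_\nu t$.

In setting (I), $F$ and $G$ are now polynomials of lower degree than $T_k$ and $D_k$,
respectively, so they equal their remainders. The polynomials $T_\nu$ and $tT_\nu$ with
$\nu\in\cN_{k-2}$ have distinct degrees. Hence $F=0$ forces all real parts of the
coefficients to vanish. In the same way, $G=0$ forces the imaginary parts to vanish
for $\nu\ge1$. The coefficients for $\nu=0$ are real by definition.

In setting (II), put $r=t^2-1$ and $c=\cos\alpha$. By \eqref{TD}, up to relative errors
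$\mathcal{O}(r^{-2})$ as $r\to\infty$,
\begin{align*}
T_\nu&\approx r^{\nu/2}\Big(1+\frac{\nu^2c^2}{2r}\Big),&
D_\nu&\approx\nu c\,r^{\nu/2-1}\Big(1+\frac{(\nu^2-4)c^2}{6r}\Big)
&&(\nu\text{ even}),\\
T_\nu&\approx\nu c\,r^{(\nu-1)/2}\Big(1+\frac{(\nu^2-1)c^2}{6r}\Big),&
D_\nu&\approx r^{(\nu-1)/2}\Big(1+\frac{(\nu^2-1)c^2}{2r}\Big)
&&(\nu\text{ odd}).
\end{align*}
So for $\nu\in\cN_{k-2}$, the ratio $T_\nu/T_k$, and the ratio $D_\nu/D_k$ if $\nu\ge1$,
has the form
$$
\theta_0\,r^{(\nu-k)/2}\big(1+\theta_1c^2r^{-1}+\mathcal{O}(r^{-2})\big),
$$
where $\theta_0$ and $\theta_1$ are nonzero and do not depend on the tilt. Since
$\cos^2\alpha_1\ne\cos^2\alpha_2$, the difference of the ratios at the two tilts has
exact order $t^{\nu-k-2}$ at infinity. An element of the kernel of $\mathcal{L}_k$ gives
the identity of rational functions
$$
\sum_{\nu\in\cN_{k-2}}(\re a_\nu+t\re b_\nu)
\bigg(\frac{T_\nu^{(1)}}{T_k^{(1)}}-\frac{T_\nu^{(2)}}{T_k^{(2)}}\bigg)=0 .
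$$
The orders $\nu-k-2$ and $\nu-k-1$ are all distinct for $\nu\in\cN_{k-2}$, so every real
part vanishes. The same argument with $D_\nu$ treats the imaginary parts. \qed

\end{document}
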